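# Policy Evaluation from Trajectories Has a Dimension-Free Leading Term under Linear $q^\pi$-Realizability and Concentrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider offline policy evaluation from trajectories with horizon $H$, when the action values of every policy are linear in $d$ known features and the data has concentrability coefficient $C$. Tkachuk, Szepesvári and Tan [2026] showed that $\tilde O(C^5H^7d^3/\varepsilon^2)$ trajectories suffice for accuracy $\varepsilon$ if the behavior policy is known. We show that
$$O\big(CH^2\log(4/\delta)/\varepsilon^2\big)+\tilde O\big(CdH^2\min\{d,H\}/\varepsilon\big)$$
trajectories suffice with probability $1-\delta$, even if the behavior policy is unknown. The leading term does not depend on $d$ and is minimax optimal up to a universal constant. The second term is optimal up to logarithms and the factor $\min\{d,H\}$. The same leading term is attainable when the data covers only the evaluation policy.

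## 1 Introduction and Overview of Results

Offline policy evaluation asks for the value of one policy, given data collected by another. In a large Markov decision process (MDP) this requires assumptions on both coverage and representation. We use *concentrability* for the first: no policy visits a state-action pair more than $C$ times as often as the data does. For the second we use *linear $q^\pi$-realizability*: the action values of every policy are linear in $d$ known features.

Foster et al. [2022] showed that concentrability and all-policy realizability do not permit efficient learning from isolated transitions. Jia et al. [2024] showed that concentrability and full trajectories do not permit it either, if only the evaluation policy is realizable. With trajectories and linear $q^\pi$-realizability together, Tkachuk et al. [2024] obtained polynomial sample complexity for policy optimization, and Zheng [2026] later obtained polynomial running time. For evaluation, Tkachuk et al. [2026] proved the bound $\tilde O(C^5H^7d^3/\varepsilon^2)$ with a known behavior policy.

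A recent preprint [Safe to Switch, 2026] gives a polynomial-time evaluator, based on ridge regression, that needs coverage of only the evaluation policy. We have seen only part of that paper and do not quote its rate. We claim no priority for polynomial sample complexity under weaker coverage or with an unknown behavior policy. Our subject is the optimal rate.

In tabular MDPs [Yin and Wang, 2020] and under linear Bellman completeness [Duan and Wang, 2020], the dimension enters the evaluation error only through lower-order terms. Amortila et al. [2026] prove a bound of this shape under realizability, but with a coverage parameter other than concentrability. It is not evident that such a bound should hold in our setting. The learner of Tkachuk et al. [2026] must ignore states whose action gaps are below its estimation error, and this error grows with $d$.

We show that such a bound does hold. Our learner estimates no value function. It passes bounded weights forward along the trajectories and returns a weighted sum of the observed rewards. Table 1 lists the results. Up to logarithms, Theorem 1 improves on Tkachuk et al. [2026] by a factor $C^4H^5d^3$ for small $\varepsilon$, and by at least $C^4H^3d^2$ for all $\varepsilon\le H$.

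| Result | Behavior policy | Policies covered | Trajectories |
|---|---|---|---|
| Tkachuk et al. [2026] | known | all | $C^5H^7d^3/\varepsilon^2$ |
| **Theorem 1** | unknown | all | $CH^2/\varepsilon^2+CdH^2\min\{d,H\}/\varepsilon$ |
| **Theorem 2** | unknown | evaluation policy | $CH^2/\varepsilon^2+Cd^2H^2\min\{d,H\}/\varepsilon$ |
| Theorem 3(a), lower bound | known | all | $CH^2/\varepsilon^2$ |
| **Theorem 3(b)**, lower bound | unknown | all | $CdH^2/\varepsilon$ |

*Table 1: Evaluation from trajectories with linear $q^\pi$-realizability. Constants and logarithms are omitted.*

Section 2 fixes the setting, Section 3 states the theorems, and Section 4 describes the learners. The proofs are in the appendices.

## 2 Problem Setting

**Notation.** Let $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\operatorname{clip}(x)=\min\{1,x_+\}$. For a vector $z$ and a set $J$ of indices, $z(J)=\sum_{j\in J}z_j$.

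The MDP has finite, disjoint state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$ and a finite action set $\mathcal A$. Action $a$ in state $s\in\mathcal S_h$ produces a random reward in $[0,1]$ and, if $h<H$, a next state in $\mathcal S_{h+1}$ drawn from $P(\cdot\mid s,a)$.

Let $\Pi$ be the set of memoryless, possibly randomized, policies. For $\pi\in\Pi$, the value functions are $v^\pi$ and $q^\pi$. The law of a trajectory that begins with $(s,a)$ and then follows $\pi$ is $\mathbb P_{\pi,s,a}$. Starting from $s_1$, policy $\pi$ visits $s$ at stage $h$ with probability $\nu_h^\pi(s)$, and $\nu_h^\pi(s,a)=\nu_h^\pi(s)\pi(a\mid s)$.

### 2.1 Assumptions and Objective

**Assumption 1 (Linear $q^\pi$-realizability).** There is a known map $\phi$ from state-action pairs to $\mathbb R^d$ such that, for every $\pi\in\Pi$ and $h\in[H]$, some $\theta_h(\pi)\in\mathbb R^d$ satisfies $q^\pi=\langle\phi,\theta_h(\pi)\rangle$ on $\mathcal S_h\times\mathcal A$.

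We need no norm bounds on the features or the parameters.

**Assumption 2 (Trajectory data).** The learner observes $n$ independent trajectories $(S_h^j,A_h^j,R_h^j)_{h\in[H]}$, $j\in[n]$, of a behavior policy $\pi^b\in\Pi$. We write $\mu_h=\nu_h^{\pi^b}$.

**Assumption 3 (Concentrability).** For a known $C\ge1$, we have $\nu_h^\pi(s,a)\le C\mu_h(s,a)$ for all $\pi\in\Pi$ and all $h,s,a$.

The learner is given an evaluation policy $\pi^e\in\Pi$. It is *$(\varepsilon,\delta)$-accurate* if its output $\hat v$ satisfies $|\hat v-v^{\pi^e}(s_1)|\le\varepsilon$ with probability at least $1-\delta$. Probabilities include the learner's own randomness. We also consider a weaker form of coverage.

**Assumption 3′.** The inequality of Assumption 3 holds for $\pi=\pi^e$.

## 3 Results

Fix $\delta\in(0,1)$ and let $\mathsf L=\log(12ndH/\delta)$. Below, $c$ and $c'$ are positive universal constants. Our main result is the following (proof: Appendix A).

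**Theorem 1 (Policy evaluation).** Let Assumptions 1, 2 and 3 hold, with $\pi^b$ unknown. For every $n\ge1$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$|\hat v-v^{\pi^e}(s_1)|\le 22H\sqrt{\frac{C\log(4/\delta)}{n}}+c\,\frac{CdH^2\min\{d,H\}\,\mathsf L^3}{n}.$$
In particular, it is $(\varepsilon,\delta)$-accurate with $O(CH^2\log(4/\delta)/\varepsilon^2)+\tilde O(CdH^2\min\{d,H\}/\varepsilon)$ trajectories.

Weakening the coverage changes only the second term (proof: Appendix A).

**Theorem 2 (Coverage of the evaluation policy).** Let Assumptions 1, 2 and 3′ hold, with $\pi^b$ unknown. For every $n\ge1$, with probability at least $1-\delta$, the output of Algorithm 2 satisfies
$$|\hat v-v^{\pi^e}(s_1)|\le 22H\sqrt{\frac{C\log(4/\delta)}{n}}+c\,\frac{Cd^2H^2\min\{d,H\}\,\mathsf L}{n}.$$

Both kinds of term are necessary (proof: Appendix B).

**Theorem 3 (Lower bounds).** Let $\delta\le1/8$. Suppose a learner that uses $n$ trajectories is $(\varepsilon,\delta)$-accurate on every instance satisfying Assumptions 1, 2 and 3.

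(a) If $d,H\ge2$, $C\ge4$ and $\varepsilon\le H/24$, then $n\ge c'CH^2\log(1/\delta)/\varepsilon^2$, even if the learner is given $\pi^b$.

(b) If $d,H\ge8$, $dH\ge10^5$, $C\ge6$, $\varepsilon\le c'H/\log^2(dH)$, and the learner is not given $\pi^b$, then $n\ge c'CdH^2/(\varepsilon\log(dH))$.

Hence, once $\varepsilon$ is below $1/(d\min\{d,H\})$ by a polylogarithmic factor, the minimax sample complexity is $\Theta(CH^2\log(1/\delta)/\varepsilon^2)$, whether or not $\pi^b$ is known.

The results have three limitations. A factor $\min\{d,H\}$ and some logarithms separate the second term of Theorem 1 from Theorem 3(b). The proofs use exact realizability. Finally, as with the learner of Tkachuk et al. [2026], we have no polynomial-time implementation.

## 4 Learners and Background

Sections 4.1 and 4.2 describe the two known ideas that we build on, and introduce the sets over which the learners search. Sections 4.3 and 4.4 give the new construction.

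### 4.1 Balancing Weights

At every observed state the learner draws a fresh action $\tilde A_h^j\sim\pi^e(\cdot\mid S_h^j)$. Put
$$X_h^j=(S_h^j,A_h^j),\qquad Y_h^j=(S_h^j,\tilde A_h^j).$$
Our estimates have the form
$$\hat v=\frac1n\sum_{h=1}^H\sum_{j=1}^n w_h^jR_h^j,\tag{1}$$
where $w_h$ depends only on the pairs $X_t^j,Y_t^j$ with $t\le h$.

Set $w_0^j=1$, and suppose that $\sum_jw_h^j\phi(X_h^j)=\sum_jw_{h-1}^j\phi(Y_h^j)$ at every stage. Then the error of (1) telescopes into a martingale built from the single function $q^{\pi^e}$, so no union bound over a function class is needed. This principle underlies the analysis of Duan and Wang [2020] and the dynamic covariate balancing of Viviano and Bradic [2021]. Huang et al. [2023] use a related forward recursion, with capped weights, in low-rank MDPs.

The difficulty is to keep the weights of order $C$. Without linear transitions, balancing the features at one stage does not control which states receive the weight at the next.

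### 4.2 From $q^\pi$-Realizability to Linear Transition Probabilities

Call a state $s$ *neutral* if $q^\pi(s,\cdot)$ is constant for every $\pi\in\Pi$. Let $L_h$ be the set of states in $\mathcal S_h$ that are not neutral. Transitions into $L_h$ are linear. This is a version of Lemma 4.7 of Weisz et al. [2023] (proof: Appendix C.1).

**Lemma 4.** Let $1\le t<h\le H$, $G\subseteq L_h$ and $\pi\in\Pi$. The function $(s,a)\mapsto\mathbb P_{\pi,s,a}(S_h\in G)$ on $\mathcal S_t\times\mathcal A$ is linear in $\phi$. At a neutral state $s$ it does not depend on $a$.

At a neutral state, a trajectory can keep its weight and continue with the logged action, at no cost in bias. This is the skipping idea of Weisz et al. [2023], with threshold zero.

The learner does not know which states are neutral, but it knows the shape of this set. Let
$$\operatorname{Dif}(s)=\operatorname{span}\{\phi(s,a)-\phi(s,a'):a,a'\in\mathcal A\}.$$
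Given states $s^1,\dots,s^k\in\mathcal S_h$, call $F\subseteq[k]$ a *flat* if $F=\{j:\operatorname{Dif}(s^j)\subseteq U\}$ for some subspace $U$ of $\mathbb R^d$. Flats have the following properties (proof: Appendix C.1).

**Lemma 5.** The indices of the neutral states form a flat. There are at most $(k+1)^d$ flats, and they are closed under intersection. A strictly decreasing chain of flats has at most $d$ steps.

At stage $h$, flats refer to the list $S_h^1,\dots,S_h^n$. We write $N_h^*=\{j:S_h^j\text{ is neutral}\}$.

### 4.3 Our Learners for Policy Evaluation

The learners balance a vector space $\mathcal T$ of test functions, of dimension at most $D$. There are two cases.

- **Affine case** ($H\le d$). $\mathcal T$ consists of the affine functions of $\phi$. Set $D=d+1$ and $T=H$.
- **Quadratic case** ($H>d$). $\mathcal T$ consists of the polynomials in $\phi$ of degree at most two. Set $D=(d+1)(d+2)/2$ and $T=1$.

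In both cases $TD\le3d\min\{d,H\}$. Define
$$B=12C,\qquad\eta=1-\frac1{2T},\qquad\iota=(2d+D)\log(2n+1)+\log\frac{12H}{\delta},\qquad\kappa=40TB\iota.$$

Fix a stage $h$, and abbreviate $W_j=w_{h-1}^j$, $X_j=X_h^j$ and $Y_j=Y_h^j$. Trajectory $j$ will keep an amount $z_j$ of its weight, release the rest, and receive an amount $u_j$. A *transfer on $J\subseteq[n]$* is a pair $(u,z)\in\mathbb R^J\times\mathbb R^J$ with
$$u_j\ge0,\qquad0\le z_j\le W_j,\qquad u_j+z_j\le B\qquad(j\in J),\tag{2}$$
$$\sum_{j\in J}u_jf(X_j)=\sum_{j\in J}(W_j-z_j)f(Y_j)\qquad(f\in\mathcal T).\tag{3}$$
Let $\mathcal K_h$ be the set of transfers on $[n]$ that also satisfy
$$\sum_ju_j\operatorname{clip}(f(X_j))^2\ge\eta\sum_j(W_j-z_j)\operatorname{clip}(f(Y_j))^2-8d\kappa\qquad(f\in\mathcal T).\tag{4}$$
Condition (4) makes the variances telescope across stages. For $W\in[0,B]^n$, the set $\mathcal K_h$ is convex and compact, and it contains $(0,W)$.

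Bias arises only from weight that is kept outside $N_h^*$. Section 4.4 defines a data-dependent family $\mathcal N_h$ of *plausible* flats, which contains $N_h^*$ with high probability. Rather than select one of them, the learner looks for a single transfer that is good for all of them.

> **Algorithm 1.** Set $w_0^j=1$. For $h=1,\dots,H$, choose
> $$(u,z)\in\arg\min_{(u,z)\in\mathcal K_h}\ \max_{N\in\mathcal N_h}z([n]\setminus N),$$
> and set $w_h^j=u_j+z_j$. Return (1).

Under Assumption 3′, weight kept at a non-neutral state could move on to states at which $\pi^e$ is not covered. The second learner discards such weight.

> **Algorithm 2.** Set $w_0^j=1$. For $h=1,\dots,H$, let $N_h^\cap=\bigcap_{N\in\mathcal N_h}N$, choose
> $$(u,z)\in\arg\min_{(u,z)\in\mathcal K_h}z([n]\setminus N_h^\cap),$$
> and set $w_h^j=u_j+z_j\mathbf 1\{j\in N_h^\cap\}$. Return (1).

Ties are broken by a fixed rule. By (2), and by (3) with $f=1$, both learners always satisfy
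$$0\le w_h^j\le B,\qquad\sum_jw_h^j\le n.\tag{5}$$

### 4.4 Defining the Plausible Flats

A flat $N$ belongs to $\mathcal N_h$ if there is an $\ell\in[0,2C]^n$ such that, for every flat $F$ and every $f\in\mathcal T$, with $J=F\setminus N$ and $g=\mathbf 1\{f>0\}$,
$$\eta\sum_{j\in J}W_jg(Y_j)-\kappa\ \le\ \sum_{j\in J}\ell_jg(X_j)\ \le\ \sum_{j\in J}W_jg(Y_j)+\kappa.\tag{6}$$
Thus $\ell$ acts as a bounded density ratio outside $N$. The flat $[n]$ is always plausible.

Requiring (6) inside every flat $F$ lets us combine transfers built for different plausible flats. This gives the following deterministic guarantee (proof: Appendix C.2).

**Lemma 6.** For any data and any $W\in[0,B]^n$, the minimum at each stage is at most $\zeta$, where
$$\zeta=7\kappa\big(1+\log(en)\log(ed)\big)\ \text{ for Algorithm 1},\qquad\zeta=7d\kappa\ \text{ for Algorithm 2}.$$

The true flat passes the test (proof: Appendix C.3).

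**Lemma 7.** In the setting of either Theorem 1 or Theorem 2, with probability at least $1-\delta/2$, we have $N_h^*\in\mathcal N_h$ for all $h\in[H]$.

## References

- P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- Y. Duan, M. Wang (2020). Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. COLT.
- A. Huang, J. Chen, N. Jiang (2023). Reinforcement learning in low-rank MDPs with density features. ICML.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- L. Li, R. Munos, Cs. Szepesvári (2015). Toward minimax off-policy value estimation. AISTATS.
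- T. Liang, A. Rakhlin, K. Sridharan (2015). Learning with square loss: Localization through offset Rademacher complexity. COLT.
- *Safe to Switch: Target-covered off-policy evaluation via policy replacement* (2026). arXiv:2612.28655.
- V. Tkachuk, G. Weisz, Cs. Szepesvári (2024). Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. NeurIPS.
- V. Tkachuk, Cs. Szepesvári, X. Tan (2026). Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. COLT; arXiv:2510.03494.
- D. Viviano, J. Bradic (2021). Dynamic covariate balancing: Estimating treatment effects over time with potential local projections. arXiv:2103.01280.
- G. Weisz, A. György, Cs. Szepesvári (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. NeurIPS.
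- Y. Wu, P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory.
- M. Yin, Y.-X. Wang (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742.
- Z. Zeng, S. Balakrishnan, Y. Han, E. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
- Z. Zheng (2026). Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423.

## A Analysis of the Learners

Here and in Appendix C we add a stage $0$. It has a single state-action pair $X_0^j=x_0$, which gives reward $0$ and leads to $s_1$.

Let $\mathcal F_h$ be generated by all $X_t^j,Y_t^j$ with $t\le h$ and all $R_t^j$ with $t<h$. The weights $w_h$ are $\mathcal F_h$-measurable. Given $\mathcal F_h$, the trajectories continue independently, each from its pair $X_h^j$.

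Write $q=q^{\pi^e}$ and $v=v^{\pi^e}(s_1)$, with $q(x_0)=v$ and $q(Y_{H+1}^j)=0$. For $0\le h\le H$, put
$$Z_h^j=R_h^j+q(Y_{h+1}^j).$$
Given $\mathcal F_h$, these variables are independent over $j$, lie in $[0,H]$, and have means $q(X_h^j)$. Define
$$M=\sum_{h=0}^H\sum_jw_h^j\big(Z_h^j-q(X_h^j)\big),\qquad V=\sum_{h=0}^H\sum_jw_h^j\big((Z_h^j)^2-q(X_h^j)^2\big).$$

We first show that the error is nearly $M/n$ and that $V$ is small.

**Lemma 8.** On the event of Lemma 7,
$$|n(\hat v-v)-M|\le H^2\zeta,\qquad V\le\bar V:=\tfrac52nH^2+H^3(8d\kappa+\zeta).$$

*Proof.* Fix $h\in[H]$. Let $(u,z)$ be the chosen transfer and let $z_j'=w_h^j-u_j$. For $k\in\{1,2\}$, define
$$\begin{aligned}b_{h,k}&=\sum_j\big(W_jq(Y_j)^k-w_h^jq(X_j)^k\big)\\&=\sum_j\big((W_j-z_j)q(Y_j)^k-u_jq(X_j)^k\big)+\sum_j\big(z_jq(Y_j)^k-z_j'q(X_j)^k\big).\end{aligned}$$

Consider the second sum. Let $N=N_h^*$ for Algorithm 1, and $N=N_h^\cap\subseteq N_h^*$ for Algorithm 2. For $j\in N$ we have $z_j'=z_j$ and $q(X_j)=q(Y_j)$, so the term vanishes. Each other term is at most $H^kz_j$ in absolute value. By Lemma 6, the second sum is at most $H^k\zeta$ in absolute value.

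The first sum is zero by (3) if $k=1$, and also if $k=2$ in the quadratic case. If $k=2$ in the affine case, then (4) with $f=q/H$, together with (5), bounds it by $(1-\eta)nH^2+8d\kappa H^2$. In that case $1-\eta=1/(2H)$. Thus in both cases
$$|b_{h,1}|\le H\zeta,\qquad b_{h,2}\le nH/2+H^2(8d\kappa+\zeta).$$

Regrouping the terms of $M$ gives $M=n(\hat v-v)+\sum_{h=1}^Hb_{h,1}$, which proves the first claim. For the second, note that
$$(Z_h^j)^2-q(Y_{h+1}^j)^2=R_h^j\big(Z_h^j+q(Y_{h+1}^j)\big)\le2HR_h^j.$$
Hence $V\le2Hn\hat v+\sum_{h=1}^Hb_{h,2}$, and $\hat v\le H$ by (5). ∎

**Proof of Theorems 1 and 2.** Let $x=\log(4/\delta)$ and
$$\lambda=\min\Big\{\frac1{8BH},\sqrt{\frac{x}{4B\bar V}}\Big\}.$$
This number is deterministic. Applying Lemma 12 conditionally at each stage gives $\mathbb E\exp(\pm\lambda M-4\lambda^2BV)\le1$. By Markov's inequality, $|M|\le4\lambda BV+x/\lambda$ with probability at least $1-\delta/2$.

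Intersect this event with that of Lemma 7. By Lemma 8, with probability at least $1-\delta$,
$$\begin{aligned}n|\hat v-v|&\le4\sqrt{B\bar Vx}+8BHx+H^2\zeta\\&\le4H\sqrt{30Cnx}+4\sqrt{8BH^3d\kappa x}+10BHx+3H^2\zeta.\end{aligned}$$
The second line uses $4\sqrt{BH^3\zeta x}\le2BHx+2H^2\zeta$.

We have $4\sqrt{30}<22$ and $x\le\mathsf L$. Also $\iota\le3D\mathsf L$, so $\kappa\le360Bd\min\{d,H\}\mathsf L$. The two middle terms are therefore $O(CdH^2\mathsf L)$. Finally, $\zeta\le14\kappa\mathsf L^2$ for Algorithm 1 and $\zeta=7d\kappa$ for Algorithm 2. Dividing by $n$ proves both theorems. ∎

## B Proof of the Lower Bounds

Both constructions have actions $\{0,1\}$, and $\pi^e$ always plays $1$. Every stage $h\ge2$ has a *good* state and a *bad* state. Under either action, good leads to good and bad leads to bad. Only good states give reward. The behavior policy is uniform unless stated otherwise. Features are padded with zeros to dimension $d$.

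### B.1 Proof of Theorem 3(a)

This is the standard two-point argument; compare Li et al. [2015].

Every good state gives reward $1$. At $s_1$, action $0$ leads to good with probability $1/2$. Action $1$ does so with probability $p\in\{1/2,1/2+\Delta\}$, where $\Delta=3\varepsilon/(H-1)\le1/4$. Otherwise the next state is bad. Let $\pi^b(1\mid s_1)=1/C$.

Two features suffice for Assumption 1: use indicators of the action at stage $1$, and indicators of the state afterwards. Every policy reaches the good states with probability in $[1/2,3/4]$. The state-action ratios after stage $1$ are thus at most $4$, and Assumption 3 holds.

The two values differ by $3\varepsilon$. The KL divergence of the data under $p=1/2+\Delta$ from the data under $p=1/2$ is at most $4n\Delta^2/C$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-4n\Delta^2/C}$. Hence $n\ge C\log(1/(4\delta))/(4\Delta^2)$, which gives the claim for $\delta\le1/8$. ∎

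### B.2 Proof of Theorem 3(b)

We use moment matching [Wu and Yang, 2016], which Zeng et al. [2024] applied to single-stage problems with unknown propensities. The construction below also produces the factors $C$ and $H^2$.

**Lemma 9.** Let $k\ge1$, $\beta=1/(4k^2)$ and $r(x)=x/(x+\beta)$. There are two distributions on $[0,1]$ with the same first $k$ moments under which the means of $r$ differ by at least $1/5$.

*Proof.* Suppose that a polynomial $p$ of degree at most $k$ is within $\epsilon_0$ of $r$ on $[0,1]$. Then $|p-\frac12|\le\frac12+\epsilon_0$ there. Markov's inequality for polynomials gives $|p'|\le2k^2(\frac12+\epsilon_0)$ on $[0,1]$. Since $r(\beta)-r(0)=\frac12$, we get $\frac12-2\epsilon_0\le\frac14+\frac{\epsilon_0}2$, so $\epsilon_0\ge1/10$.

By the Hahn–Banach and Riesz theorems, some signed measure of total variation $1$ annihilates these polynomials and integrates $r$ to at least $1/10$. Its positive and negative parts each have mass $1/2$. Doubling them gives the two distributions. ∎

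**The instances.** Let $H_0=\lfloor H/4\rfloor$. Every stage $h\ge2$ also has a *hub* state. From $s_1$, either action leads to hub, good or bad with probability $1/3$ each.

Each of the stages $3,\dots,H_0+2$ has $\lfloor d/2\rfloor-3$ further *rare* states. Their total number $m$ satisfies $m\ge dH/72\ge800$. Indicators of the state-action pairs within a stage serve as features, so Assumption 1 holds.

Good states give reward $1$ from stage $H_0+3$ on, and $0$ before. Put $H'=H-H_0-2\ge H/2$ and
$$k=\lceil\log_2(8m)\rceil,\qquad\beta=\frac1{4k^2},\qquad\alpha=\frac{30\varepsilon}{H'(C-2)\beta m}.$$

An instance is indexed by $x\in[0,1]^m$. Actions have no effect at a hub. For each rare state $i$, the preceding hub has two exits:

- to state $i$, with unconditional probability $\alpha(2x_i+C\beta)$;
- to the good state, with unconditional probability $2\alpha(1-x_i)$.

All remaining mass goes to the next hub. The total exit probability is $m\alpha(2+C\beta)\le210k^2\varepsilon/H$. This is below $1/3$ if $c'$ is small enough, so the transitions are well defined.

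At rare state $i$, action $1$ leads to good with probability $r(x_i)$, and to bad otherwise. Action $0$ leads to bad. Let
$$\pi^b(1\mid i)=\frac{x_i+\beta}{2x_i+C\beta}\in\Big[\frac1C,\frac12\Big].$$
All policies visit each hub and each rare state with the same probability. Under $\pi^b$, each good or bad state has probability at least $1/3$. So Assumption 3 holds for $C\ge6$. The value of $\pi^e$ is
$$H'\Big(\frac13+2m\alpha+\alpha(C-2)\beta\sum_{i=1}^mr(x_i)\Big).$$

**Separation.** Form two priors by drawing the $x_i$ independently from one of the two distributions of Lemma 9. By Chebyshev's inequality, $m^{-1}\sum_ir(x_i)$ is within $1/20$ of its mean, except with probability $100/m\le1/8$.

Outside these exceptional events, the values under the two priors lie in intervals at distance at least $H'\alpha(C-2)\beta m/10=3\varepsilon$. An accurate learner therefore yields a test between the priors whose two error probabilities sum to at most $1/2$.

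**Indistinguishability.** Under $\pi^b$, the outcomes associated with $i$ have the following probabilities.

| $(i,1,\text{good})$ | $(i,1,\text{bad})$ | $(i,0,\text{bad})$ | direct exit to good |
|---|---|---|---|
| $\alpha x_i$ | $\alpha\beta$ | $\alpha x_i+\alpha(C-1)\beta$ | $2\alpha(1-x_i)$ |

The part that depends on $x_i$ can be generated as follows. With probability $2\alpha$, a trajectory *queries* $i$ and receives a Bernoulli$(x_i)$ bit. If the bit is $1$, it takes the first or third outcome with equal probability. Otherwise it takes the fourth. The choice of query and all remaining randomness are independent of $x$.

Condition on a pattern of queries in which no index is queried more than $k$ times. The bits then have the same law under both priors, because the first $k$ moments agree.

If $n\le k/(4e\alpha)$, the other patterns have total probability at most $m(2en\alpha/k)^k\le1/8$. The error probabilities of every test then sum to at least $7/8$, a contradiction. Hence
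$$n>\frac{k}{4e\alpha}=\frac{H'(C-2)m}{480ek\varepsilon}\ge\frac{c'CdH^2}{\varepsilon\log(dH)}.\qquad∎$$

## C Missing Proofs from Section 4

### C.1 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* By additivity we may take $G=\{s'\}$. Choose a policy $\pi'$ and actions $a_1,a_2$ with
$$\Delta=q^{\pi'}(s',a_1)-q^{\pi'}(s',a_2)\ne0.$$
For $i=1,2$, let $\pi_i$ follow $\pi$ before stage $h$ and $\pi'$ from stage $h$ on, except that it plays $a_i$ at $s'$. At stage $h$ the values of these two policies differ only at $s'$. Therefore
$$q^{\pi_1}(s,a)-q^{\pi_2}(s,a)=\Delta\,\mathbb P_{\pi,s,a}(S_h=s')\qquad\text{on }\mathcal S_t\times\mathcal A.$$
The left side is linear in $\phi$, and it is constant in $a$ at neutral states. ∎

*Proof of Lemma 5.* A state $s\in\mathcal S_h$ is neutral exactly when $\operatorname{Dif}(s)$ is orthogonal to every $\theta_h(\pi)$. This proves the first claim. Intersecting subspaces intersects their flats.

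For a flat $F$, let $U_F=\sum_{j\in F}\operatorname{Dif}(s^j)$. Then $F=\{j:\operatorname{Dif}(s^j)\subseteq U_F\}$. At most $d$ of the summands suffice to span $U_F$, which gives the count. If $F'\subsetneq F$ are flats, then $U_{F'}\subsetneq U_F$, which bounds the length of a chain. ∎

### C.2 Proof of Lemma 6

We first build a transfer for one plausible flat.

**Lemma 10.** Let $N\in\mathcal N_h$, let $F$ be a flat, and let $J=F\setminus N$. There is a transfer on $J$ with $z(J)\le7\kappa$ and
$$\sum_{j\in J}u_j\operatorname{clip}(f(X_j))^2\ge\eta\sum_{j\in J}W_j\operatorname{clip}(f(Y_j))^2-8\kappa\qquad(f\in\mathcal T).$$

*Proof.* Let $\ell$ be the vector in (6). For $f\in\mathcal T$ we have
$$\operatorname{clip}(f)=\int_0^1\mathbf 1\{f>t\}\,dt,\qquad\operatorname{clip}(f)^2=\int_0^1\mathbf 1\{f>\sqrt t\}\,dt.$$
Since $\mathcal T$ contains the constants, (6) also holds for $g=\operatorname{clip}(f)$ and $g=\operatorname{clip}(f)^2$.

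Minimize $\sum_{j\in J}\big(z_j+(\ell_j-u_j)_+\big)$ over transfers on $J$. This is a feasible linear program. Dualizing (3), its value equals
$$\sup_{f\in\mathcal T}\sum_{j\in J}\min_{u_j,z_j}\Big[z_j+(\ell_j-u_j)_++(W_j-z_j)f(Y_j)-u_jf(X_j)\Big],$$
where each minimum is subject to (2).

Fix $f$ and $j$. Drop the index, and put $x=f(X_j)$ and $y=f(Y_j)$. Choose $z=W\mathbf 1\{y\ge1\}$ and
$$u=\begin{cases}B-z,&x>0,\\(\ell-z)_+,&-1\le x\le0,\\0,&x<-1.\end{cases}$$
This choice satisfies (2). In the three cases, $(\ell-u)_+-ux$ is at most $2z-B\operatorname{clip}(x)$, $z+\ell|x|$ and $\ell$, respectively. So in all cases
$$(\ell-u)_+-ux\le2z-B\operatorname{clip}(x)+\ell\operatorname{clip}(-x).$$
Checking $y\ge1$, $0\le y<1$ and $y<0$ separately gives
$$3z+(W-z)y\le3W\operatorname{clip}(y)-W\operatorname{clip}(-y).$$

The value of the program is therefore at most the supremum over $f\in\mathcal T$ of
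$$\sum_{j\in J}\big(3W_j\operatorname{clip}(f(Y_j))-B\operatorname{clip}(f(X_j))\big)+\sum_{j\in J}\big(\ell_j\operatorname{clip}(-f(X_j))-W_j\operatorname{clip}(-f(Y_j))\big).$$
Since $\eta\ge1/2$ and $6\ell_j\le B$, the left inequality of (6) bounds the first sum by $6\kappa$. The right inequality bounds the second sum by $\kappa$.

An optimal transfer thus has $z(J)+\sum_{j\in J}(\ell_j-u_j)_+\le7\kappa$. For $g=\operatorname{clip}(f)^2$, this gives
$$\sum_{j\in J}u_jg(X_j)\ge\sum_{j\in J}\ell_jg(X_j)-7\kappa,$$
and the left inequality of (6) finishes the proof. ∎

*Proof of Lemma 6.* Take any finite sequence $N_1,N_2,\dots$ in $\mathcal N_h$, and define
$$F_0=[n],\qquad F_i=F_{i-1}\cap N_i,\qquad J_i=F_{i-1}\setminus N_i.$$
The sets $J_i$ are disjoint. By Lemma 5, each $F_i$ is a flat, and at most $d$ of the $J_i$ are nonempty.

Use the transfer of Lemma 10 on each nonempty $J_i$, and set $(u_j,z_j)=(0,W_j)$ elsewhere. Summing the constraints over the pieces shows that
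$$(u,z)\in\mathcal K_h\qquad\text{and}\qquad z(J_i)\le7\kappa\ \text{ for all }i.\tag{7}$$

For Algorithm 2, let the sequence list all of $\mathcal N_h$. Then (7) gives $z([n]\setminus N_h^\cap)\le7d\kappa$.

For Algorithm 1, we order the flats at random. The set $\mathcal K_h$ is convex and compact, and $\mathcal N_h$ is finite. By the minimax theorem, it suffices to fix a distribution of $N\in\mathcal N_h$ and find $(u,z)\in\mathcal K_h$ with
$$\sum_j\omega_jz_j\le\zeta,\qquad\text{where }\omega_j=\mathbb P(j\notin N).$$

Draw $N_1,N_2,\dots$ independently from this distribution. Almost surely, every flat in its support appears in a finite prefix. Apply (7) to that prefix. Every index outside the pieces $J_i$ then has $\omega_j=0$.

Let $m_i=\max_{j\in F_{i-1}}\omega_j$, with $m_i=0$ if $F_{i-1}$ is empty. The $m_i$ are nonincreasing and at most $d$ pieces are nonempty, so
$$\sum_j\omega_jz_j\le7\kappa\sum_{i:J_i\ne\emptyset}m_i\le7\kappa\sum_{i=1}^dm_i.$$
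Index $j$ lies in $F_{i-1}$ with probability $(1-\omega_j)^{i-1}$. Hence $\mathbb P(m_i>t)\le\min\{1,ne^{-(i-1)t}\}$. Integrating gives $\mathbb Em_i\le\log(en)/(i-1)$ for $i\ge2$. Since $m_1\le1$,
$$\mathbb E\sum_{i=1}^dm_i\le1+\log(en)\log(ed).$$
Some realization of the sequence therefore gives the required transfer. ∎

### C.3 Proof of Lemma 7

Let $\Pi_0=\Pi$ for Algorithm 1 and $\Pi_0=\{\pi^e\}$ for Algorithm 2. For $s\in\mathcal S_h$, put $\bar\nu(s)=\max_{\pi\in\Pi_0}\nu_h^\pi(s)$. In both settings,
$$\bar\nu(s)\pi^e(a\mid s)\le C\mu_h(s,a).\tag{8}$$
For Algorithm 2 this is Assumption 3′. For Algorithm 1, apply Assumption 3 to a maximizing policy that switches to $\pi^e$ at stage $h$.

Define the $\mathcal F_{h-1}$-measurable vector
$$p_h(s)=\frac1n\sum_jw_{h-1}^jP(s\mid X_{h-1}^j),\qquad s\in L_h.$$
Let $I_t$ be the indicator that $N_i^*\in\mathcal N_i$ for all $i\le t$, with $I_0=1$. It is $\mathcal F_t$-measurable. We first show that weight does not accumulate on non-neutral states.

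**Lemma 11.** For fixed $h\in[H]$ and $G\subseteq L_h$,
$$\mathbb P\big(I_{h-1}=1\ \text{ and }\ np_h(G)>2n\bar\nu(G)+16TB\iota\big)\le e^{-\iota}.$$

*Proof.* For a pair $(s,a)$ of stage $t\in\{0,\dots,h-1\}$, let
$$Q_t(s,a)=\max_{\pi\in\Pi_0}\mathbb P_{\pi,s,a}(S_h\in G).$$
By dynamic programming, one policy attains all these maxima. So Lemma 4 applies to $Q_t$ for $t\ge1$. Moreover,
$$Q_0(x_0)\le\bar\nu(G),\qquad np_h(G)=\sum_jw_{h-1}^jQ_{h-1}(X_{h-1}^j).$$

For $1\le t<h$, let $\xi_t^j=\max_aQ_t(S_t^j,a)$ for Algorithm 1, and $\xi_t^j=Q_t(Y_t^j)$ for Algorithm 2. Given $\mathcal F_{t-1}$, these variables are independent over $j$, lie in $[0,1]$, and have means $Q_{t-1}(X_{t-1}^j)$.

Define
$$\psi_t(x)=\frac{x}{B(H+t)}\ \text{ in the affine case},\qquad\psi_t(x)=\frac{x-x^2/2}{8B}\ \text{ in the quadratic case}.$$
Each $\psi_t$ is nonnegative and increasing on $[0,1]$, and $\psi_t\circ Q_t\in\mathcal T$ for $t\ge1$. For $t\ge1$, $w\in[0,B]$ and a random $\xi\in[0,1]$, we claim that
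$$\mathbb E\,e^{w\psi_t(\xi)}\le e^{w\psi_{t-1}(\mathbb E\xi)}.\tag{9}$$
In the quadratic case, this is Lemma 12 with $b=1$ and $\lambda=1/(8B)$. In the affine case, convexity bounds the left side by $\exp\big((e^{1/(H+t)}-1)\,w\,\mathbb E\xi/B\big)$, and $e^{1/(H+t)}-1\le1/(H+t-1)$.

Let $\Psi_t=\sum_jw_t^j\psi_t(Q_t(X_t^j))$. For $t\ge1$, let $(u,z)$ be the transfer chosen at stage $t$, and let $z_j'=w_t^j-u_j\in[0,z_j]$. By (3),
$$\Psi_t=\sum_j(w_{t-1}^j-z_j)\psi_t(Q_t(Y_t^j))+\sum_jz_j'\psi_t(Q_t(X_t^j)).$$
On $\{I_t=1\}$, this is at most $\sum_jw_{t-1}^j\psi_t(\xi_t^j)$:

- For Algorithm 1, $\xi_t^j$ dominates both $Q_t(Y_t^j)$ and $Q_t(X_t^j)$.
- For Algorithm 2, $z_j'>0$ implies $j\in N_t^\cap\subseteq N_t^*$, and then $Q_t(X_t^j)=Q_t(Y_t^j)$ by Lemma 4.

Together with (9) and $I_t\le I_{t-1}$, this shows that $I_te^{\Psi_t}$ is a supermartingale for $0\le t<h$. By Markov's inequality, except with probability $e^{-\iota}$, either $I_{h-1}=0$ or
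$$\Psi_{h-1}\le n\psi_0(Q_0(x_0))+\iota.$$
In the affine case, multiply by $B(H+h-1)\le2BH$ and recall that $T=H$. In the quadratic case, use $x/(16B)\le\psi_t(x)\le x/(8B)$ on $[0,1]$. Either way we obtain $np_h(G)\le2n\bar\nu(G)+16TB\iota$. ∎

*Proof of Lemma 7.* Fix $h\in[H]$.

**Step 1: a finite set of candidate density ratios.** Consider the matrix $(P(s\mid x))$, whose rows are indexed by the pairs $x$ of stage $h-1$ and whose columns are indexed by $s\in L_h$. Its rank is at most $d$, by Lemma 4 if $h\ge2$ and trivially if $h=1$.

The convex hull of its rows and the origin lies in the $\ell_1$ unit ball of a space of dimension at most $d$. By the volume bound, this hull contains a deterministic $1/n$-net $\mathcal P$ in $\ell_1$, with $|\mathcal P|\le(2n+1)^d$. By (5), $p_h$ belongs to the hull.

For $p\in\mathcal P$, define
$$G_p=\{s\in L_h:p(s)>2\bar\nu(s)\},\qquad\rho_p(s,a)=\frac{\min\{p(s),2\bar\nu(s)\}\,\pi^e(a\mid s)}{\mu_h(s,a)}.$$
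Set $\rho_p(s,a)=0$ if $s\notin L_h$ or $\mu_h(s,a)=0$. By (8), $0\le\rho_p\le2C$, and the numerator vanishes whenever the denominator does.

**Step 2: concentration.** Let $\mathcal E$ be the class of sets
$$\{(s,a):s\in L_h,\ \operatorname{Dif}(s)\subseteq U,\ f(s,a)>0\},$$
where $U$ is a subspace and $f\in\mathcal T$. The sets $\{f>0\}$ have VC dimension at most $D$. By Sauer's lemma and Lemma 5, $\mathcal E$ has at most $\Gamma=(2n+1)^{d+D}$ traces on any $2n$ points.

For $E\in\mathcal E$ and $p\in\mathcal P$, put
$$\Sigma(E)=\sum_jw_{h-1}^j\mathbf 1\{Y_h^j\in E\},\qquad\Sigma_p(E)=\sum_j\rho_p(X_h^j)\mathbf 1\{X_h^j\in E\}.$$
The mean of the first given $\mathcal F_{h-1}$, and the unconditional mean of the second, are
$$\bar\Sigma(E)=n\!\!\sum_{(s,a)\in E}\!\!p_h(s)\pi^e(a\mid s),\qquad\bar\Sigma_p(E)=n\!\!\sum_{(s,a)\in E}\!\!\min\{p(s),2\bar\nu(s)\}\pi^e(a\mid s).$$

Apply Lemma 13 with $\gamma=1/(16T)$. Its constants then satisfy $K=8TB\iota$ and $r^4\ge1-8\gamma=\eta$. We apply it to $\Sigma$ conditionally on $\mathcal F_{h-1}$, and to each $\Sigma_p$ unconditionally. We also apply Lemma 11 to each $G_p$. The total failure probability at stage $h$ is at most
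$$\big(2\Gamma+2\Gamma|\mathcal P|+|\mathcal P|\big)e^{-\iota}\le\frac{5\delta}{12H}.$$
So with probability at least $1-\delta/2$, none of these failures occurs at any stage. We work on this event.

**Step 3: induction.** Suppose $I_{h-1}=1$. Choose $p\in\mathcal P$ with $\|p-p_h\|_1\le1/n$. For every $E\in\mathcal E$, the bound of Lemma 11 gives
$$|\bar\Sigma(E)-\bar\Sigma_p(E)|\le1+n\big(p(G_p)-2\bar\nu(G_p)\big)\le2+16TB\iota=2K+2.$$
Suppressing $E$ and chaining the inequalities of Lemma 13,
$$r^2\Sigma_p\le r\bar\Sigma_p+K\le r\bar\Sigma+3K+2\le\Sigma+4K+2,$$
$$r^4\Sigma\le r^3\bar\Sigma+K\le r^3\bar\Sigma_p+3K+2\le r^2\Sigma_p+4K+2.$$
Since $4K+2\le\kappa$, these inequalities give (6) for $N=N_h^*$, with $\ell_j=r^2\rho_p(X_h^j)$. Hence $I_h=1$. By induction, $I_H=1$. ∎

## D Useful Results

The first result is a Bernstein-type bound.

**Lemma 12.** Let $Z\in[0,b]$ be random, and let $w\in[0,B]$ and $|\lambda|\le1/(8Bb)$ be fixed. Then
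$$\mathbb E\exp\Big(\lambda w(Z-\mathbb EZ)-4\lambda^2Bw\big(Z^2-(\mathbb EZ)^2\big)\Big)\le1.$$

*Proof.* Call the exponent $\xi$. The function $x\mapsto\lambda x-4\lambda^2Bx^2$ is $2|\lambda|$-Lipschitz on $[0,b]$. Thus $|\xi|\le2|\lambda|w|Z-\mathbb EZ|\le1$, and
$$\mathbb E\xi^2\le4\lambda^2Bw\operatorname{Var}(Z)=-\mathbb E\xi.$$
Now use $e^\xi\le1+\xi+\xi^2$. ∎

The second is a relative deviation bound, proved by offset symmetrization as in Liang et al. [2015]. We include the proof because our summands are not identically distributed.

**Lemma 13.** Let $Z_1,\dots,Z_n$ be independent elements of a finite set, and let $a_1,\dots,a_n$ be fixed functions from that set to $[0,B]$. Let $\mathcal E$ be a class of subsets with at most $\Gamma$ traces on any $2n$ points. Put $\Sigma(E)=\sum_ja_j(Z_j)\mathbf 1\{Z_j\in E\}$. For $\gamma\in(0,1)$ and $\iota>0$, let
$$r=\frac{1-\gamma}{1+\gamma},\qquad K=\frac{B\iota}{2\gamma}.$$
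With probability at least $1-2\Gamma e^{-\iota}$, every $E\in\mathcal E$ satisfies
$$r\,\Sigma(E)\le\mathbb E\Sigma(E)+K\qquad\text{and}\qquad r\,\mathbb E\Sigma(E)\le\Sigma(E)+K.$$

*Proof.* Let $\lambda=2\gamma/B$, fix a sign $\sigma$, and put
$$\Phi=\max_{E\in\mathcal E}\Big[\sigma\big(\Sigma(E)-\mathbb E\Sigma(E)\big)-\gamma\big(\Sigma(E)+\mathbb E\Sigma(E)\big)\Big].$$
Let $\xi_j$ be the $j$th summand of $\Sigma(E)$, and let $\xi_j'$ be its value at an independent copy $Z_j'$. By Jensen's inequality,
$$\mathbb Ee^{\lambda\Phi}\le\mathbb E\max_{E\in\mathcal E}\exp\Big(\lambda\sum_j\big[\sigma(\xi_j-\xi_j')-\gamma(\xi_j+\xi_j')\big]\Big).$$

Swapping $Z_j$ with $Z_j'$ preserves the joint law, so we may replace $\sigma$ by independent uniform signs $\sigma_j$. Condition on the $2n$ points, and bound the maximum by a sum over at most $\Gamma$ traces. Each term has expectation
$$\prod_j\cosh\big(\lambda(\xi_j-\xi_j')\big)\,e^{-\lambda\gamma(\xi_j+\xi_j')}\le1,$$
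because $\cosh t\le e^{t^2/2}$ and $(\xi_j-\xi_j')^2\le B(\xi_j+\xi_j')$.

Hence $\mathbb P(\Phi>K)\le\Gamma e^{-\iota}$. Take a union bound over the two signs, rearrange, and divide by $1+\gamma$. ∎
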